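# Sharp Thresholds and Shortest Confidence Intervals in Randomized PCA and Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rows must a sketch have to support confidence intervals for PCA and least squares on a fixed dataset, and how short can the intervals be? Wang, Zhang and Dobriban developed a unified theory of such intervals for a fixed number $p$ of features. We answer both questions when $p$ grows.

For a separated leading eigenvalue $\lambda_i$ of $X^\top X$, the critical sketch size is $d_i=\sum_{k\ne i}\lambda_k^2/(\lambda_i-\lambda_k)^2$, however large $p$ is. With $m\ge(1+\delta)d_i$ rows, we construct asymptotically exact intervals with variance $2\lambda_i^2/(m-d_i)$. The construction applies to sparse sign embeddings with $O(\log m)$ nonzeros per column, stacked Hadamard sketches, and i.i.d. sketches. Only the targeted singular vector has to be delocalized.

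We prove a matching lower bound at every such spectrum. On sufficiently tall data, no oblivious sketch and no procedure gives shorter intervals, and none attains the rate $m^{-1/2}$ when $m\le d_i$. For regression coefficients, the threshold is $p$ and the optimal variance factor is $1/(m-p)$. We also obtain intervals for linear functionals of eigenvectors.

**Keywords:** Sketching, high-dimensional inference, principal component analysis, U-statistics, asymptotic efficiency.

**Mathematics Subject Classification (2020):** 62E20, 62F25, 62H25, 68W20

## 1 Introduction

A sketch replaces a data matrix $X\in\mathbb R^{n\times p}$ by $SX$, where $S$ is a random $m\times n$ matrix. Wang, Zhang and Dobriban (2024) showed how to turn the sketch into confidence intervals for full-data eigenvalues, eigenvectors and regression coefficients. Their principle is that inference follows from a central limit theorem for the quadratic forms $a^\top S^\top S\tilde a$.

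That theory keeps $p$ fixed. Sketching, however, saves the most when $p$ is large and $m$ is as small as possible. In this regime the linearization behind the principle breaks down, and the bias of the usual estimators can exceed their standard error. We show that, for suitably corrected estimators, the first four moments of quadratic forms still determine the limit law. This remains true down to the sketch size at which inference at rate $m^{-1/2}$ becomes impossible.

### 1.1 A concrete result: the top eigenvalue from a sparse sketch

Stack $K$ independent CountSketch matrices $S_1,\dots,S_K$, each with $m/K$ rows. This is the block form of a sparse sign embedding (Kane and Nelson, 2014). Put $\hat\Sigma_k=X^\top S_k^\top S_kX$, and let $\hat T_L$ be the average of $\operatorname{tr}(\hat\Sigma_{k_1}\cdots\hat\Sigma_{k_L})$ over all tuples of *distinct* indices. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $X^\top X$, and $u_1,u_2,\dots$ for the left singular vectors of $X$. Define
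$$\hat\lambda_1=\frac{\hat T_{L+1}}{\hat T_L},\qquad d_1=\sum_{k\ge2}\frac{\lambda_k^2}{(\lambda_1-\lambda_k)^2}.$$

**Theorem 1.1 (Informal).** *Let $m\to\infty$, with $p$ arbitrary and $\lambda_2\le(1-\delta)\lambda_1$.*

1. *Suppose $d_1\le(1-\delta)m$ and $(\sqrt m/K)\|u_1\|_4^4\to0$. If $L$ and $K$ are suitable constant multiples of $\log m$, then*
$$\sqrt{\frac{m-d_1}{2}}\;\frac{\hat\lambda_1-\lambda_1}{\hat\lambda_1}\Rightarrow\mathcal N(0,1),$$
*and $d_1$ can be replaced by an estimate computed from the sketch.*
2. *For $n\gg mp$, no oblivious sketch with $m$ rows gives asymptotically shorter intervals, whatever procedure is used, even if $\lambda_2,\dots,\lambda_p$ are known. If $d_1\ge m$, no valid interval has length $O(\lambda_1/\sqrt m)$.*

The threshold $d_1$ can be far below both $p$ and the effective rank $\sum_k\lambda_k/\lambda_1$. For $\lambda_k=k^{-0.6}$, for instance, $d_1$ stays bounded while the effective rank grows like $p^{0.4}$.

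**Proof sketch of Theorem 1.1.** Put $E=S^\top S-I$ and $R=\sum_{k\ge2}\lambda_k(\lambda_1-\lambda_k)^{-1}u_ku_k^\top$. For fixed $p$, only the term $u_1^\top Eu_1$ of the perturbation series matters. For large $p$, all the *chains* $u_1^\top(ER)^{j-1}Eu_1$ contribute.

Using distinct blocks in the $j$ factors centers these chains and makes different orders uncorrelated. The resulting variables $W_j$ are asymptotically normal with variances $(2/m)(d_1/m)^{j-1}$, and these sum to $2/(m-d_1)$. The difficulty is to control orders as large as $\log m$, where a direct variance bound loses a factor $j!$. An exact comparison with a complex Gaussian matrix removes this loss.

For the lower bound, we give $X$ uniformly random singular vectors. Integration by parts on the orthogonal group yields
$$\mathbb E[W_{j+1}\mid\text{sketch}]\approx(d_1/m)\,\mathbb E[W_j\mid\text{sketch}].$$
The score for $\lambda_1$ is proportional to $\mathbb E[W_1\mid\text{sketch}]$. When $d_1<m$, the recursion identifies this score with a multiple of $\hat\lambda_1-\lambda_1$. When $d_1\ge m$, it forces the score to be negligible.

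### 1.2 Main results and contributions

- **A general limit theorem.** Theorem 2.4 extends normality of quadratic forms to sums of chains. It assumes only independent blocks and four moments.
- **Inference down to the threshold.** Theorems 2.5 and 2.7 give studentized limits for least squares and PCA. They place no condition on leverage scores. The eigenvector variance has a term that is absent in fixed dimension.
- **Optimality.** Theorems 4.1 and 4.2 show that the thresholds and interval lengths for eigenvalues and regression coefficients are best possible, including constants.
- **Need for a correction.** Proposition 3.2 gives data on which our regression intervals are exact, while the sketch-and-solve estimator is off by at least $m^{-1/4}$.

### 1.3 Related work

The closest work is Wang et al. (2024), whose setting we adopt. Ahfock et al. (2021) and Lopes et al. (2020) also prove limit theorems in fixed dimension. Zhang et al. (2023) allow growing dimension for least squares with dense i.i.d. and Haar sketches. Yang et al. (2021) find first-order limits for sketched PCA under a random spiked model. Epperly and Webber (2026) determine the optimal mean squared error of sketch-and-solve over all oblivious sketches, and report Gaussian-like accuracy of sparse sketches in experiments. Our lower bounds concern interval length and allow every procedure.

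A Gaussian sketch is an i.i.d. Gaussian sample. In that case the threshold $m=d_1$ is the transition of Baik et al. (2005), and the outlier eigenvalue has a known bias and Gaussian fluctuations (Paul, 2007; Bai and Yao, 2012). Dharmawansa et al. (2014) prove local asymptotic normality in spiked models with a flat bulk. Koltchinskii et al. (2020) obtain efficient inference for eigenvector functionals at effective rank $o(m)$. We treat fast sketches and arbitrary bulk spectra in both the upper and the lower bound.

Debiasing by U-statistics is an established idea (Robins et al., 2008; Zhou et al., 2021). For i.i.d. regression data, Chang and Kuchibhotla (2026) use it to reach $p\log^2m=o(m)$. Kong and Valiant (2017) estimate spectral moments by cycles on distinct observations. Ding et al. (2020) use self-avoiding walks to recover a spike under weak moment assumptions. Our estimators belong to this family. What we add is their limit law up to the exact threshold, for sketches with dependent rows, and the proof that they are efficient.

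### 1.4 Organization of the paper

Section 2 gives the framework and the inference theorems. Section 3 treats specific sketches and computation. Section 4 states the lower bounds. All proofs are in the Appendix.

### 1.5 Notation and definitions

Limits are taken as $m\to\infty$. The dimensions, data and sketches may all depend on $m$, and the data are deterministic. We write $\Sigma=X^\top X$ and $X=\sum_k\sqrt{\lambda_k}\,u_kv_k^\top$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\sum^*$ denotes a sum over tuples of distinct indices, and $(K)_j=K(K-1)\cdots(K-j+1)$. We use $O_{L^2}$ for bounds in $L^2$ norm. Constants $C$ do not depend on $m$, $n$ or $p$.

## 2 Unifying Approach via Normality of Chains

### 2.1 Unifying conditions

**Condition 2.1 (Block sketch).** *We have $m=Kb$, and $\sqrt K\,S$ is a stack of i.i.d. $b\times n$ matrices $S_1,\dots,S_K$. Put $E_k=S_k^\top S_k-I_n$. For fixed constants $\theta\ge0$ and $C_1$:*

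- **A.** *The entries $(E_k)_{\mu\tau}$, $\mu\le\tau$, are centered and uncorrelated. Their variance is $1/b$ off the diagonal and $\theta/b$ on it.*
- **B.** *For some $\nu\in[0,b]$ and all real symmetric $\Phi$,*
$$b^2\,\mathbb E[\operatorname{tr}(\Phi E_k)]^4\le C_1\Big(\|\Phi\|_F^4+\nu\sum_{\mu,\tau}\Phi_{\mu\tau}^4\Big).$$

**Condition 2.2 (Delocalized pair).** *The vectors $a,\tilde a$ have bounded norms and satisfy*
$$(|\theta-2|+\nu/K)\,\|a\|_4^4\,\|\tilde a\|_4^4\to0.$$

**Definition 2.3 (Unbiased evaluation).** *Define a linear map $\mathcal U$ on polynomials of degree at most $K$ in a symmetric $n\times n$ matrix $M$. It fixes constants, and for $j$-linear $F$,*
$$\mathcal U\,F(M,\dots,M)=\frac1{(K)_j}\sum\nolimits^*F(S_{k_1}^\top S_{k_1},\dots,S_{k_j}^\top S_{k_j}).$$

Thus $\mathcal Uf$ is unbiased for $f(I)$. From now on, $E=M-I$ and $\Sigma_M=X^\top MX$. By multilinearity, the defining formula also holds with $E$ and $E_k$ in place of $M$ and $S_k^\top S_k$. If $f$ depends only on $[X,y]^\top M[X,y]$, then $\mathcal Uf$ can be computed from the sketched data.

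Given a maximal order $N<K$, put
$$W(a,R,\tilde a)=\mathcal U\sum_{j=1}^Na^\top(ER)^{j-1}E\tilde a,\qquad \omega(R)=\frac{\|R\|_F^2+(2+\theta)N\|R\|^2}{m(1-N/K)}.$$

**Theorem 2.4 (Normality of chains).** *Assume Condition 2.1, and let the unit vectors $a,\tilde a$ satisfy Condition 2.2. Let $R$ be real symmetric with $\|R\|=O(1)$. If $N\to\infty$ and $\limsup\omega(R)<1$, then*
$$\sqrt{\frac{m-\|R\|_F^2}{1+(a^\top\tilde a)^2}}\;W(a,R,\tilde a)\Rightarrow\mathcal N(0,1).$$

For $R=0$, this is the quadratic-form limit of Wang et al. (2024). The condition on $\omega$ holds whenever $\|R\|_F^2\le(1-\delta)m$ and $N/K$ is a sufficiently small constant.

### 2.2 Sketched least squares

Let $X$ have full column rank, and let $\beta=\Sigma^{-1}X^\top y$ and $\varepsilon=y-X\beta\ne0$. For a contrast $c\neq0$, put $x=X\Sigma^{-1}c$ and $\sigma=\|x\|\|\varepsilon\|$. With $q(z)=\sum_{l=0}^{L-1}(1-z)^l$, define
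$$\hat\beta=\mathcal U[q(\Sigma_M)X^\top My],$$
$$\hat\sigma^2=\mathcal U[c^\top q(\Sigma_M)c]\cdot\mathcal U[y^\top My-y^\top MXq(\Sigma_M)X^\top My].$$

For ill-conditioned data we use a cross-fitted version, with a parameter $\kappa\ge1$ and $K$ even.

1. Split the blocks at random into two halves.
2. On one half, compute the average $\hat\Sigma_0$ of the matrices $X^\top S_k^\top S_kX$ and the sketch-and-solve estimator $\hat\beta_0$. Put $B=\kappa^{-1/4}\hat\Sigma_0^{-1/2}$.
3. On the other half, apply the formulas above to $(XB,\,y-X\hat\beta_0,\,Bc)$, obtaining $\hat\beta'$ and $\hat\sigma$.
4. Let $\hat\beta$ be the average of $\hat\beta_0+B\hat\beta'$ over $T$ independent splits. Take $\hat\sigma$ from the first split.

**Theorem 2.5 (Inference in least squares).** *Fix $\delta\in(0,1)$. Assume Condition 2.1, and Condition 2.2 for $(x/\|x\|,\varepsilon/\|\varepsilon\|)$. There is $C_0=C_0(\delta,\theta)$ such that*
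$$\sqrt{m-p}\;c^\top(\hat\beta-\beta)/\hat\sigma\Rightarrow\mathcal N(0,1)$$
*in each of the following cases.*

**(a)** *$p\le(1-\delta)m$, $\ \kappa^{-1}I\preceq\Sigma\preceq I$, $\ L\ge C_0\kappa\log(m\|y\|/\|\varepsilon\|)$, and $K\ge C_0L$.*

**(b)** *The estimator is cross-fitted, $p\le(1-\delta)m/2$, $\ L\ge2C_0\kappa\log m$, and $K\ge2C_0L$. Moreover $T\to\infty$, $T=o(m)$, and $\kappa^{-1/2}\Sigma\preceq\hat\Sigma_0\preceq\kappa^{1/2}\Sigma$ with probability $1-o(1/T)$.*

Part (b) has no assumption on the condition number of $X$. It asks instead that half of the sketch be a subspace embedding. See Chenakkod et al. (2024) for embedding guarantees at polylogarithmic sparsity.

### 2.3 Sketched PCA

**Condition 2.6 (Eigengap).** *The index $i$ and $\delta\in(0,1)$ are fixed, $0<\lambda_1\le\lambda_i/\delta$, and $\lambda_{k+1}\le(1-\delta)\lambda_k$ for $k\le i$.*

The remaining eigenvalues are arbitrary. For a unit vector $c$, define
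$$D_s=\sum_{k\ne i}\frac{\lambda_i^{s-2}\lambda_k^2}{(\lambda_i-\lambda_k)^s},\qquad x_c=\sum_{k\ne i}\frac{\sqrt{\lambda_i\lambda_k}}{\lambda_i-\lambda_k}(c^\top v_k)u_k,$$
so that $d_i=D_2$. With $\Delta=\|x_c\|^2$, put
$$V=\frac{\Delta}{m-D_2}+(c^\top v_i)^2\left[\frac{D_4}{2(m-D_2)^2}+\frac{D_3^2}{(m-D_2)^3}\right].\tag{1}$$

The estimators are defined recursively in $i$. Let $t_k$ be $\hat\lambda_k$ rounded to the nearest integer power of $1+m^{-1/3}$, and let $L'=\lceil L/\sqrt{\log m}\rceil$. Put
$$h(z)=z^L\prod_{k<i}(t_k-z)^{L'},\qquad\hat\lambda_i=\frac{\mathcal U\operatorname{tr}[\Sigma_Mh(\Sigma_M)]}{\mathcal U\operatorname{tr}h(\Sigma_M)}.$$
A unit vector $c_0$ fixes the sign of the eigenvector:
$$\hat v_i=\frac{\mathcal U[h(\Sigma_M)c_0]}{\big(\mathcal U[c_0^\top h(\Sigma_M)c_0]\cdot\mathcal U\operatorname{tr}h(\Sigma_M)\big)^{1/2}}.$$
With the polynomial $\phi(z)=(1-h(z)/h(t_i))^2/(t_i-z)$, put
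$$\hat D_s=t_i^{s-2}\,\mathcal U\operatorname{tr}[\Sigma_M^2\phi(\Sigma_M)^s],\qquad\hat\Delta=t_i\,\mathcal U[c^\top\Sigma_M\phi(\Sigma_M)^2c].$$
Let $\hat V$ be (1) with these estimates substituted.

**Theorem 2.7 (Inference in PCA).** *Assume Conditions 2.1 and 2.6, and $d_i\le(1-\delta)m$. There is $C_0=C_0(\delta,\theta)$ such that the following hold whenever $C_0\log m\le L\le m^{1/20}$ and $K\ge C_0L$.*

**Eigenvalues.** *If $(u_i,u_i)$ satisfies Condition 2.2, then*
$$\sqrt{\frac{m-\hat D_2}2}\;\frac{\hat\lambda_i-\lambda_i}{\hat\lambda_i}\Rightarrow\mathcal N(0,1).$$

**Eigenvectors.** *If in addition $(x_c,u_i)$ satisfies Condition 2.2, $c_0^\top v_i\ge\delta$, and $\liminf mV>0$, then*
$$\hat V^{-1/2}\,c^\top(\hat v_i-v_i)\Rightarrow\mathcal N(0,1).$$

When $d_i=o(m)$, the variances reduce to $2\lambda_i^2/m$ and $\Delta/m$. These are the fixed-dimensional formulas for sparse and Gaussian sketches.

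## 3 Statistical Inference for Specific Sketching Distributions

### 3.1 Sparse, Hadamard and i.i.d. blocks

We consider three kinds of blocks.

- A *CountSketch block* has independent columns, each with one random sign in a uniformly random row.
- An *SRHT block* consists of $b$ rows of $\sqrt{n/b}\,HD$, sampled uniformly with replacement. Here $H$ is the orthogonal Hadamard matrix and $D$ is a diagonal matrix of random signs, drawn afresh for each block.
- An *i.i.d. block* has independent entries distributed as $\zeta/\sqrt b$. The law of $\zeta$ is fixed, with mean zero, variance one and a finite eighth moment.

**Lemma 3.1.** *These blocks satisfy Condition 2.1 with the parameters below. Merging the blocks into equal groups preserves the condition, with the same $\theta$ and $\nu/K$.*

| Block | $\theta$ | $\nu$ | Cost of $SX$ | Condition 2.2 for unit vectors |
|---|---|---|---|---|
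| CountSketch | $0$ | $b$ | $K\,\mathrm{nnz}(X)$ | $(1+m/K^2)\lVert a\rVert_4^4\lVert\tilde a\rVert_4^4\to0$ |
| SRHT | $0$ | $0$ | $Knp\log n$ | $\min(\lVert a\rVert_\infty,\lVert\tilde a\rVert_\infty)\to0$ |
| i.i.d. | $\mathbb E\zeta^4-1$ | $0$ | $mnp$ | as for SRHT; none if $\mathbb E\zeta^4=3$ |

The uncorrected estimator can fail under these conditions.

**Proposition 3.2 (Failure of sketch-and-solve).** *For every $C>0$ there is $\xi\in(0,1/4)$ with the following property. Let $S$ consist of $K\le C\log m$ CountSketch blocks, and let $p=\lfloor\xi m\rfloor+1$ and $c=e_1$. There are data with $\Sigma=I$, $\beta=0$, $\sigma=1$ and $\|x\|_4^4=\|\varepsilon\|_4^4=O(1/m)$ such that, with probability tending to one, every sketch-and-solve solution has first coordinate at least $m^{-1/4}$.*

### 3.2 Computational considerations

For $A\subset[K]$, let $G_A$ be the average of the products $\prod_{k\in A}\hat\Sigma_k$ over all orderings. Then $G_A=|A|^{-1}\sum_{k\in A}\hat\Sigma_kG_{A\setminus k}$. This recursion computes our estimators in $2^K\mathrm{poly}(m,p)$ arithmetic operations, independently of $n$. The cost is polynomial when $K=O(\log m)$, with an exponent that grows near the threshold.

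Away from the threshold, least squares is cheap. In Theorem 2.5(b), suppose $\kappa\le1/(1-\eta)$ and $p\le\eta^2m/8$ for a fixed $\eta\le1/4$. Then $L=\lceil3\log m/\log(1/(2\eta))\rceil$ and $K=8L$ suffice; see Appendix A.3. Applied to vectors, the recursion costs $O(mp^2+2^{4L}mp)$ per split. If $p$ is at least a fixed power of $m$ and $\eta$ is small, this is $O(mp^2)$, the cost of sketch-and-solve.

## 4 Lower Bounds for All Oblivious Sketches

In this section, $S$ is any random $m\times n$ matrix whose law does not depend on the data. The interval $\mathrm{CI}$ is any function of $S$ and the sketched data. We write $g$ for a standard normal variable.

**Theorem 4.1 (Optimality at every spectrum).** *Let the positive spectra $\lambda_1^0\ge\dots\ge\lambda_p^0$ satisfy Condition 2.6, with $d_i/m\to\xi\in[0,\infty]$ and $mp/n\to0$. Let $\mathcal X_m$ be the set of $n\times p$ matrices with*
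$$\lambda_k=\lambda_k^0\ \ (k\ne i),\qquad|\lambda_i/\lambda_i^0-1|\le m^{-1/3},\qquad\|u_i\|_4^4\le1/m.$$
*Then for every $\ell>0$,*
$$\limsup_m\inf_{X\in\mathcal X_m}\mathbb P\big(\lambda_i\in\mathrm{CI},\ |\mathrm{CI}|\le2\ell\lambda_i/\sqrt m\big)\le\mathbb P\Big(|g|\le\ell\sqrt{(1-\xi)_+/2}\Big).$$

**Theorem 4.2 (Optimality in least squares).** *Let $p/m\to\xi\in[0,\infty)$, $m/n\to0$ and $c=e_1$. Let $\mathcal Y_m$ be the set of data with $I/4\preceq\Sigma\preceq I$, $\|y\|\le m\|\varepsilon\|$, $\|x\|_4^4\le\|x\|^4/m$ and $\|\varepsilon\|_4^4\le\|\varepsilon\|^4/m$. Then for every $\ell>0$,*
$$\limsup_m\inf_{(X,y)\in\mathcal Y_m}\mathbb P\big(\beta_1\in\mathrm{CI},\ |\mathrm{CI}|\le2\ell\sigma/\sqrt m\big)\le\mathbb P\Big(|g|\le\ell\sqrt{(1-\xi)_+}\Big).$$

For $\xi<1$, every sequence in these classes meets the data assumptions for eigenvalues in Theorem 2.7, or those of Theorem 2.5(a), respectively. Both bounds are therefore attained.

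## 5 Summary and Discussion

A separated leading eigenvalue uses up $d_i$ rows of a sketch, and a regression coefficient uses up $p$. The optimal variance is the fixed-dimensional one with $m$ replaced by the number of remaining rows. For eigenvalues and for well-conditioned regression, a sparse sketch of logarithmic sparsity attains it.

Several cases remain open. Our estimators need independent blocks, so a single SRHT or CountSketch is not covered. We do not prove that the eigenvector variance (1) is optimal. For arbitrarily ill-conditioned regression, we need $m$ above $2p$. It would also be valuable to reduce the cost of the estimators near the threshold.

## Appendix A: Proofs of Results

### A.1 Second moments of chains of growing order

A *chain of order $j$* is a polynomial $w(E)=a^\top ER_1E\cdots R_{j-1}E\tilde a$. We call $a,\tilde a$ its *ends* and the $R_s$ its *links*.

**Lemma A.1.** *Assume Condition 2.1A and $j\le N<K$. For arbitrary complex ends and links,*
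$$\mathbb E|\mathcal Uw|^2\le\frac{(3+\theta)j}m\|a\|^2\|\tilde a\|^2\prod_{s<j}\omega(R_s),\qquad\mathbb E\big|\mathcal U\operatorname{tr}(ER)^j\big|^2\le(2+\theta)j\,\omega(R)^j.$$

*Proof.* Let $B_\alpha$ run over the matrices $e_\mu e_\tau^\top+e_\tau e_\mu^\top$ with $\mu<\tau$, and $\sqrt\theta\,e_\mu e_\mu^\top$. Put $Z=\sum_\alpha z_\alpha B_\alpha$, where the $z_\alpha$ are independent standard complex Gaussians.

Let $f(E)=F(E,\dots,E)$ with $F$ symmetric and $j$-linear. The summands of $\mathcal Uf$ with different sets of blocks are orthogonal. By Condition 2.1A,
$$\mathbb E|\mathcal Uf|^2=\frac{j!}{b^j(K)_j}\sum_{\alpha_1,\dots,\alpha_j}|F(B_{\alpha_1},\dots,B_{\alpha_j})|^2=\frac{\mathbb E|f(Z)|^2}{b^j(K)_j}.\tag{2}$$

On holomorphic polynomials, $\partial_\alpha$ is the adjoint of multiplication by $z_\alpha$ (Bargmann, 1961). Hence, for vector-valued polynomials $f_\alpha$,
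$$\mathbb E\Big\|\sum_\alpha z_\alpha f_\alpha\Big\|^2=\sum_\alpha\mathbb E\|f_\alpha\|^2+\sum_{\alpha,\beta}\mathbb E\langle\partial_\beta f_\alpha,\partial_\alpha f_\beta\rangle.\tag{3}$$
If $Y$ is homogeneous of degree $s-1$, Euler's identity also gives $\sum_\alpha\mathbb E\|\partial_\alpha Y\|^2=(s-1)\mathbb E\|Y\|^2$.

Apply (3) with $f_\alpha=RB_\alpha Y$, where $Y$ takes values in $\mathbb C^n$. For the first sum,
$$\sum_\alpha\|RB_\alpha Y\|^2=\|R\|_F^2\|Y\|^2+\|R\bar Y\|^2+(\theta-2)\sum_\mu\|Re_\mu\|^2|Y_\mu|^2,$$
which is at most $(\|R\|_F^2+(2+\theta)\|R\|^2)\|Y\|^2$.

For the second sum, put $A_{\mu\tau\pi}=\sum_\alpha(B_\alpha)_{\mu\tau}\partial_\alpha Y_\pi$. Before taking expectations, the sum equals
$$\sum_{\mu,\mu',\tau,\pi}(R^*R)_{\mu\mu'}A_{\mu\tau\pi}\overline{A_{\mu'\pi\tau}}.$$
By Cauchy–Schwarz, its modulus is at most $\|R\|^2\sum|A_{\mu\tau\pi}|^2\le(2+\theta)\|R\|^2\sum_\alpha\|\partial_\alpha Y\|^2$. Therefore
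$$\mathbb E\|RZY\|^2\le\big(\|R\|_F^2+(2+\theta)s\|R\|^2\big)\,\mathbb E\|Y\|^2.\tag{4}$$
Iterate (4), starting from $Y=\tilde a$ and ending with $R=a^\top$. The first claim follows from (2), since $b^j(K)_j\ge m^j(1-N/K)^{j-1}$.

For the second claim, write $\operatorname{tr}(ZR)^j=\operatorname{tr}(ZY)$ with $Y=(RZ)^{j-1}R$. By (3) and Cauchy–Schwarz,
$$\mathbb E|\operatorname{tr}ZY|^2\le j\sum_\alpha\mathbb E|\operatorname{tr}B_\alpha Y|^2\le(2+\theta)j\,\mathbb E\|Y\|_F^2.$$
Now apply (4) to each column of $Y$. ∎

### A.2 Proof of Theorem 2.4

**Proposition A.2.** *Assume Condition 2.1 and $K\to\infty$. Consider finitely many real chains of fixed orders. Suppose their ends satisfy Condition 2.2, and their links are symmetric with $\|R_s\|=O(1)$ and $\|R_s\|_F^2=O(m)$. Chains of different orders are uncorrelated, and for two chains of order $j$,*
$$m\operatorname{Cov}(\mathcal Uw,\mathcal Uw')=(a^\top a')(\tilde a^\top\tilde a')\prod_{s<j}\frac{\operatorname{tr}R_sR_s'}m+(a^\top\tilde a')(\tilde a^\top a')\prod_{s<j}\frac{\operatorname{tr}R_sR_{j-s}'}m+o(1).\tag{5}$$
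*Along any subsequence on which these covariances converge, the variables $\sqrt m\,\mathcal Uw$ are jointly asymptotically normal.*

*Proof.* Let $\mathsf T=a\otimes(R_1/\sqrt m)\otimes\cdots\otimes(R_{j-1}/\sqrt m)\otimes\tilde a$, a tensor of bounded Euclidean norm. Its indices $2s-1$ and $2s$ form *position $s$*, which is contracted with the $s$th copy of $E$. With $Y_k=\sqrt bE_k$,
$$\sqrt m\,\mathcal Uw=\frac{K^{j/2}}{(K)_j}\sum\nolimits^*\mathsf T(Y_{k_1},\dots,Y_{k_j}).$$
Different orders are uncorrelated because the blocks are independent and centered.

*Step 1: Covariances.* Use the polarized form of (2) and Wick's formula, with
$$\mathbb EZ_{\mu\tau}\bar Z_{\mu'\tau'}=\delta_{\mu\mu'}\delta_{\tau\tau'}+\delta_{\mu\tau'}\delta_{\tau\mu'}+(\theta-2)1\{\mu=\tau=\mu'=\tau'\}.$$
The third summand restricts $\mathsf T$ to equal indices at some position. The restriction has squared norm $O(1/m)$ if $j\ge2$, because every row of $R_s/\sqrt m$ has squared norm $O(1/m)$. If $j=1$, its squared norm is at most $\|a\|_4^2\|\tilde a\|_4^2$. By Cauchy–Schwarz and Condition 2.2, all terms involving the third summand are $o(1)$.

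Each other term is given by a bijection between the $2j$ indices of the two chains that maps positions to positions. It equals $m^{1-j}$ times a product of two bounded bilinear forms and some traces. Each trace contains at least two links, so it is $O(m)$. The term is thus $O(1/m)$ unless there are $j-1$ traces. In that case the bijection also maps links to links, so it is the identity or the reversal. This proves (5).

*Step 2: Fourth moments.* Condition 2.1B extends to nonsymmetric $\Phi$ by symmetrization. It extends to Hilbert-space-valued entries by projecting them on an independent Gaussian vector. Applying it at one position after another gives
$$\mathbb E\,\mathsf T(Y_1,\dots,Y_j)^4\le C\sum_{I\subset[j]}\nu^{|I|}\sum_{\text{indices in }I}\Big(\sum_{\text{other indices}}\mathsf T^2\Big)^2.$$
The double sum factorizes over ends and links. All factors are bounded, and a link adjacent to a position in $I$ contributes at most $\|R_s\|^2\|R_s\|_F^2/m^2=O(1/m)$.

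A proper subset $I$ is adjacent to at least $|I|$ links, and $\nu\le m$, so its term is $O(1)$. The term $I=[j]$ is $O(\nu\|a\|_4^4\|\tilde a\|_4^4)$. The fourth moment is therefore $o(K)$. The same holds if some blocks are replaced by real Gaussian matrices with the same covariance.

*Step 3: Replacement.* Replace the blocks one at a time by such Gaussians, as in Lindeberg's method (compare Mossel et al., 2010). In a fixed linear combination of the variables $\sqrt m\,\mathcal Uw$, let $H_k$ be the part involving block $k$. It is linear in $Y_k$.

Iterating Burkholder's inequality $\|\sum_l\chi_l\|_{L^4}^2\le C\sum_l\|\chi_l\|_{L^4}^2$ for martingale differences gives $\|H_k\|_{L^4}^2=o(K^{-1/2})$. Also $\|H_k\|_{L^2}=O(K^{-1/2})$, so $\mathbb E|H_k|^3=o(1/K)$ uniformly in $k$. The first two conditional moments match at each replacement. By Taylor's theorem, the characteristic function changes by $o(1)$ in total.

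*Step 4: The Gaussian case.* Now $\sqrt m\,\mathcal Uw$ lies in the $j$th Wiener chaos. We use the theorems of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). They state that chaos variables of fixed orders with convergent covariances are jointly asymptotically normal if all contractions $f\otimes_sf$, $0<s<j$, of their symmetric kernels tend to zero.

Split the positions into two nonempty sets, and view $\mathsf T$ as a matrix accordingly. At least one link crosses the split, so this matrix has operator norm $O(m^{-1/2})$. The kernel is obtained from $\mathsf T$ by applying a bounded linear map at each position, tensoring with the bounded-norm array $K^{j/2}1\{k_1,\dots,k_j\text{ distinct}\}/(K)_j$, and symmetrizing. Hence each matrix $F$ obtained by splitting the kernel has $\|F\|=O(m^{-1/2})$ and $\|F\|_F=O(1)$. The contraction has norm $\|FF^\top\|_F\to0$. ∎

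To prove Theorem 2.4, pass to a subsequence along which $\|R\|_F^2/m\to\xi<1$ and $(a^\top\tilde a)^2\to\varrho$. The first $J$ orders of $\sqrt mW$ converge to $\mathcal N(0,(1+\varrho)\sum_{j\le J}\xi^{j-1})$. By Lemma A.1, the remaining orders have variance at most $C\sum_{j>J}j\,\omega(R)^{j-1}$. Let $J\to\infty$. ∎

### A.3 Proof of Theorem 2.5

**(a)** Take $N=L+1$ and $P=X\Sigma^{-1}X^\top$. The Taylor series at $M=I$ of the three exact functionals are
$$\begin{aligned}c^\top\Sigma_M^{-1}X^\top My&=c^\top\beta+\textstyle\sum_{j\ge1}x^\top(-EP)^{j-1}E\varepsilon,\\c^\top\Sigma_M^{-1}c&=\|x\|^2-\textstyle\sum_{j\ge1}x^\top(-EP)^{j-1}Ex,\\y^\top My-y^\top MX\Sigma_M^{-1}X^\top My&=\|\varepsilon\|^2+\textstyle\sum_{j\ge1}\varepsilon^\top(-EP)^{j-1}E\varepsilon.\end{aligned}$$
We have $q(z)=1/z-\chi(z)$ with $\chi(z)=(1-z)^L/z$. Each of our three polynomials has degree at most $N$. It therefore equals the series above truncated at order $N$, plus or minus the truncated Taylor series of the term containing $\chi$.

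Represent $\chi(\Sigma_M)$ by Cauchy's formula on the circle $|z-1|=1-\delta/(4\kappa)$. With $R(z)=X(z-\Sigma)^{-1}X^\top$, we have, for $M$ near $I$,
$$X(z-\Sigma_M)^{-1}X^\top=\sum_{j\ge0}R(z)(ER(z))^j.$$
Since $c=X^\top x$, each Taylor term of positive order is an integral of $\chi(z)$ times at most four chains. Their links are $R(z)$, and their ends are among $R(z)x$, $R(z)y$ and $y$. The term of order zero is a bilinear form in $R(z)$.

On the circle, $|z-\lambda_k|\ge(1-\delta/4)\lambda_k$. Thus $\|R(z)\|\le2$ and $\|R(z)\|_F^2\le(1-\delta/2)m$. For large $C_0$, both $\omega(R(z))$ and $\omega(P)$ are at most $1-\delta/4$. Since $\kappa\le m$, we also have
$$|\chi(z)|\le\frac{4\kappa}\delta e^{-\delta L/(4\kappa)}\le\frac{C\|\varepsilon\|^2}{m\|y\|^2}.$$
Summing the bounds of Lemma A.1 over $j$ yields
$$c^\top(\hat\beta-\beta)=W(x,-P,\varepsilon)+O_{L^2}(\sigma/m).\tag{6}$$
In the same way, the two factors of $\hat\sigma^2$ equal $\|x\|^2$ and $\|\varepsilon\|^2$ up to relative errors $O_{L^2}(m^{-1/2})$. As $x\perp\varepsilon$ and $\|P\|_F^2=p$, Theorem 2.4 finishes the proof.

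**(b)** Condition on a split and on its pilot half. On the embedding event, $\kappa^{-1}I\preceq B\Sigma B\preceq I$ and $\|X(\hat\beta_0-\beta)\|^2\le\kappa\|P\bar E\varepsilon\|^2$, where $\bar E$ averages the pilot matrices $E_k$. By (4), $\mathbb E\|P\bar E\varepsilon\|^2\le C\|\varepsilon\|^2$. Hence $\|y-X\hat\beta_0\|\le m\|\varepsilon\|$ outside a further event of probability $O(1/m)$. With probability tending to one, these properties hold for all $T$ splits.

The transformation leaves $x$, $P$ and $\varepsilon$ unchanged. So (6) holds conditionally for each good split, with $W$ replaced by its version $W_A$ computed from the non-pilot half $A$. The estimator $\hat\sigma$ is ratio-consistent as before.

The average of $W_A$ over all halves $A$ is exactly $W$. The average over $T$ random halves therefore differs from $W$ by $O_{L^2}(\sigma/\sqrt{mT})$, by Lemma A.1. Theorem 2.4 applies again. ∎

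For the parameters in Section 3.2, use the circle $|z-1|=2\eta$ instead. There $\|R(z)\|\le1/\eta$, the weight $\omega(R(z))$ for the half sketch is at most $1/2+o(1)$, and $|\chi(z)|\le2m^{-3}$. The rest of the proof is unchanged.

### A.4 Proof of Theorem 2.7

For $k<i$ we have $d_k\le d_i+O(1)$. After halving $\delta$, the spectral assumptions thus hold for all indices up to $i$.

We argue by induction, assuming $\hat\lambda_k/\lambda_k=1+O_P(m^{-1/2})$ for $k<i$. With probability tending to one, each $t_k$ then takes one of at most two deterministic values, both equal to $\lambda_k(1+O(m^{-1/3}))$. The leading terms in (10) and (12) below do not depend on these values, so we may treat them as fixed. Rescale so that $\lambda_i=1$ and $h(1)=1$. Put $u=u_i$, $v=v_i$, $N=9L$ and $r=m^{-1/10}$. All polynomials used have degree at most $N$ for large $m$.

**Contours.** Let $\Gamma$ consist of $\Gamma_0=\{|z|=1-\delta^2/4\}$ and the circles $\Gamma_k=\{|z-\lambda_k|=r\}$, $k\le i$. For $z\in\Gamma$ and $k>i$, we have $|z-\lambda_k|\ge(1-\delta/4)(1-\lambda_k)$. Write
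$$R(z)=X(z-\Sigma)^{-1}X^\top=\frac{uu^\top}{z-1}+R_\circ(z).$$
On $\Gamma$, both $R(z)$ and $R_\circ(z)$ have operator norm $O(1/r)$ and squared Frobenius norm at most $(1-\delta/2)m+O(r^{-2})$. For large $C_0$, their weights $\omega$ are at most $1-\delta/4$. Also $\omega(uu^\top)=O(L/m)$.

On and inside $\Gamma_i$, we have $|h|\le C$ and $|h'|\le CL$. On the other circles,
$$|h|+|h'|\le\begin{cases}CL\,C^{L'}(1-\delta^2/4)^L&\text{on }\Gamma_0,\\C^L(2r)^{L'-1}&\text{on }\Gamma_k,\ 1\le k<i.\end{cases}$$
Since $L'=o(L)$ and $L=o(L'\log m)$, both bounds are at most $m^{-3}$ for large $C_0$ and $m$.

For a polynomial $f$, the Taylor terms of order $j\ge1$ of $\operatorname{tr}f(\Sigma_M)$ and of $c^\top f(\Sigma_M)c'$ are, respectively,
$$\frac1{2\pi\mathrm i\,j}\oint_\Gamma f'(z)\operatorname{tr}(ER(z))^j\,dz,\tag{7}$$
$$\frac1{2\pi\mathrm i}\oint_\Gamma f(z)\,a_c(z)^\top(ER(z))^{j-1}E\,a_{c'}(z)\,dz.\tag{8}$$
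These follow from Cauchy's formula, with an integration by parts in (7). Here
$$a_c(z)=X(z-\Sigma)^{-1}c=\frac{(c^\top v)u}{z-1}+x_c(z),$$
where $x_c(z)$ is analytic inside $\Gamma_i$ and $x_c(1)=x_c$.

**Eigenvalues.** Let $f=h$ or $f(z)=zh(z)$. The maximum principle for $f(z)/z^2$ and the bound $\sum_{k>i}\lambda_k^2\le m$ give $\operatorname{tr}f(\Sigma)=1+O(m^{-2})$. By Lemma A.1, the circles other than $\Gamma_i$ contribute $O_{L^2}(m^{-3})$ after applying $\mathcal U$ to (7) and summing over $j$.

On $\Gamma_i$, expand each $R(z)$ and count the factors $uu^\top$.

- The term with no such factor is analytic and integrates to zero.
- The $j$ terms with exactly one such factor together give $f'(1)u^\top(ER_\circ(1))^{j-1}Eu$.
- Group the remaining terms by the positions of their first two such factors, leaving later factors $R(z)$ unexpanded. Each of these at most $j^2$ groups is $(z-1)^{-2}$ times a chain with ends $u,u$ and one link $uu^\top$. By Lemma A.1, their total over all $j$ is $O_{L^2}(L^{3/2}/(rm))$.

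With $W=W(u,R_\circ(1),u)=O_{L^2}(m^{-1/2})$, we obtain
$$\mathcal U\operatorname{tr}f(\Sigma_M)=1+f'(1)W+O_{L^2}(m^{-3/4}).\tag{9}$$
The two values of $f'(1)$ are $O(L)$ and differ by one. Taking the ratio gives
$$\hat\lambda_i=1+W+o_P(m^{-1/2}).\tag{10}$$
This closes the induction, without any use of delocalization. Since $\|R_\circ(1)\|_F^2=d_i$, Theorem 2.4 gives the eigenvalue limit with $d_i$ in place of $\hat D_2$.

**Eigenvectors.** Use (8) with $f=h$. Again only $\Gamma_i$ matters. Terms with a link $uu^\top$, grouped by the first such link, total $O_{L^2}(L^{1/2}/(r^2m))$. In the other terms, the only poles come from the ends. Put
$$W_c=W(x_c,R_\circ(1),u),\qquad W'=\frac d{dz}W(u,R_\circ(z),u)\Big|_{z=1}.$$
Taking residues gives
$$\mathcal U[c^\top h(\Sigma_M)c']=(c^\top v)(c'^\top v)\big(1+h'(1)W+W'\big)+(c^\top v)W_{c'}+(c'^\top v)W_c+O_{L^2}(m^{-3/4}).\tag{11}$$
The order-$j$ part of $W'$ is a sum of $j-1$ chains. Each has one link $R_\circ'(1)$, of bounded weight, and all other links equal to $R_\circ(1)$. Lemma A.1 thus shows that $W_c$, $W_{c_0}$ and $W'$ are $O_{L^2}(m^{-1/2})$, with geometrically decaying tails in $j$.

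Substitute (9) and (11) into $\hat v_i$. The terms $h'(1)W$ and $W_{c_0}$ cancel to first order, and the second-order terms are $O_P(L^2/m)$. Hence
$$c^\top(\hat v_i-v)=W_c+\tfrac12(c^\top v)W'+o_P(m^{-1/2}).\tag{12}$$
Now apply Proposition A.2 and truncate as in the proof of Theorem 2.4. Since $x_c\perp u$, the variables $W_c$ and $W'$ are asymptotically uncorrelated, and $W_c$ has variance $\Delta/(m-d_i)+o(1/m)$. We have $\operatorname{tr}R_\circ'(1)^2=D_4$ and $\operatorname{tr}R_\circ(1)R_\circ'(1)=-D_3$. With $\xi=d_i/m$, formula (5) gives
$$m\operatorname{Var}W'=2\sum_{j\ge2}(j-1)\xi^{j-2}\frac{D_4}m+2\sum_{j\ge3}(j-1)(j-2)\xi^{j-3}\frac{D_3^2}{m^2}+o(1).$$
Summing the series shows that (12) is asymptotically normal with variance $V$.

**Variance estimation.** By (10), we may also treat $t_i=1+O(m^{-1/3})$ as fixed. The bounds on $h$ give $|\phi|\le C$ and $|\phi'|\le CL^2$ on $\Gamma$, because $L^2r\le1$. They also give $\phi(1)=O(L^2m^{-1/3})=o(1)$, and $\phi(\lambda_k)=(1+o(1))/(1-\lambda_k)$ uniformly in $k\ne i$.

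The terms of order zero in $\hat D_s$ and $\hat\Delta$ are therefore $D_s+o(m)$ and $\Delta+o(1)$. By (7), (8) and Lemma A.1, the other terms are $O_{L^2}(L^2)$ and $O_{L^2}(r^{-2}m^{-1/2})$, respectively. Slutsky's theorem completes the proof. ∎

### A.5 Proofs for Section 3

*Proof of Lemma 3.1.* Part A follows directly from the independence of the signs or entries.

For CountSketch, condition on the row $\pi(\mu)$ chosen by each column $\mu$. Hypercontractivity for Rademacher chaos bounds the conditional fourth moment of $\operatorname{tr}(\Phi E_k)$ by
$$C\Big(\sum_{\mu<\tau}\Phi_{\mu\tau}^2\,1\{\pi(\mu)=\pi(\tau)\}\Big)^2.$$
The indicators are pairwise independent with mean $1/b$. Taking expectations gives B with $\nu=b$.

For the other two blocks, $\sqrt b\operatorname{tr}(\Phi E_k)=b^{-1/2}\sum_{l\le b}(s_l^\top\Phi s_l-\operatorname{tr}\Phi)$, where $s_l^\top/\sqrt b$ are the rows. The summands are i.i.d. and centered, conditionally on $D$ in the SRHT case. Their normalized sum has fourth moment at most $4\mathbb E(s_1^\top\Phi s_1-\operatorname{tr}\Phi)^4$. Unconditionally, $s_1$ has independent standardized entries with bounded eighth moments. This expectation is therefore at most $C\|\Phi\|_F^4$ (Bai and Silverstein, 2010, Lemma B.26).

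Finally, merging groups of $l$ blocks divides both $\nu$ and $K$ by $l$, by the formula for the fourth moment of an i.i.d. sum. ∎

*Proof of Proposition 3.2.* Let $q=\lfloor\xi m\rfloor$ with $3\xi C\le1/8$, and let $n\geq4q$. Put $f_j^\pm=(e_{2j-1}\pm e_{2j})/\sqrt2$ and
$$a=q^{-1/2}\sum_{j\le q}f_j^-,\qquad a'=q^{-1/2}\sum_{q<j\le2q}f_j^-.$$
Take $X=[(a+a')/\sqrt2,\,f_1^+,\dots,f_q^+]$ and $y=(a'-a)/\sqrt2$. These data have the stated properties.

Write $w_j^\pm=Sf_j^\pm$, and let $Q$ project onto the orthogonal complement of $w_1^+,\dots,w_q^+$. The first coordinate $\check\beta_1$ of any sketch-and-solve solution satisfies
$$2\check\beta_1\|QSXe_1\|^2=\|QSa'\|^2-\|QSa\|^2=:H.$$
Since $\|SXe_1\|\to1$ in probability, it suffices to prove that $H\ge m^{-1/5}$ with probability tending to one.

*Concentration.* Swapping columns $2j-1$ and $2j$ of $S$ negates $w_j^-$ and fixes $Q$. Hence $H$ differs from
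$$H_0=q^{-1}\Big(\sum_{j>q}\|Qw_j^-\|^2-\sum_{j\le q}\|Qw_j^-\|^2\Big)$$
by a term of mean square at most $Cq^{-2}\sum_{j,l}\mathbb E(w_j^{-\top}w_l^-)^2=O(1/m)$.

Let $\Lambda$ be the largest number of nonzeros in a row of the first $4q$ columns of $S$. It bounds the squared operator norm of these columns, and it is $O(\log m)$ both in $L^2$ and with probability tending to one. Resampling one pair of columns changes $Q$ by at most two in nuclear norm. It thus changes $H_0$ by at most $C(1+\Lambda)/q$. The Efron–Stein inequality gives $\operatorname{Var}H_0=O(m^{-1}\log^2m)$.

*The mean.* Define $Q_1$ as $Q$ but without $w_1^+$, and let $s$ be an independent copy of a column of $S$. Since $\|w_1^+\|^2\le2$,
$$\|Qw_1^-\|^2\le\|Q_1w_1^-\|^2-\tfrac12(w_1^{-\top}Q_1w_1^+)^2.$$
Using $\mathbb Ess^\top=I/m$, we get $\mathbb EH_0\ge\frac14\mathbb E\operatorname{Var}(s^\top Q_1s\mid Q_1)-1/m$. Averaging over the signs of $s$ bounds this conditional variance below by $K^{-2}\sum_k\operatorname{Var}((Q_1)_{I_kI_k}\mid Q_1)$, where $I_k$ is uniform in block $k$.

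Two facts hold with probability tending to one. First,
$$\operatorname{tr}(I-Q_1)\ge\Lambda^{-1}\sum_{2\le j\le q}\|w_j^+\|^2\gtrsim m/\log m.$$
Second, in every block a fraction at least $m^{-1/6}$ of the rows is missed by the first $2q$ columns. This follows from Chebyshev's inequality, because the number of missed rows has mean at least $bm^{-1/8}$ and variance at most $q$.

On missed rows, $1-(Q_1)_{ll}=0$, while in some block its average is $\gtrsim1/\log m$. Hence $\mathbb EH_0\gtrsim m^{-1/6}/\log^4m$, which proves the claim. ∎

### A.6 Proof of Theorem 4.1

We first prove the recursion announced in Section 1.1. Let $\Lambda=\operatorname{diag}(\lambda_k)$, and let $O$ be Haar orthogonal. Suppose we observe $\mathbf x=(O\Lambda^{1/2}g_l)_{l\le m}$, where the $g_l$ are independent $\mathcal N(0,I_p)$. This is a Gaussian sketch with $b=1$, $K=m$ and $E_l=g_lg_l^\top-I$.

Normalize $\lambda_i=1$, and put $\rho_k=\lambda_k/(1-\lambda_k)$ for $k\ne i$ and $\rho_i=0$. Let $R=\operatorname{diag}(\rho_k)$, $d=\|R\|_F^2$, and $W_j=\mathcal U[e_i^\top(ER)^{j-1}Ee_i]$.

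**Lemma A.3.** *If $\|R\|=O(1)$, then for each fixed $j\ge1$,*
$$\big\|\mathbb E[(m-j)W_{j+1}-dW_j\mid\mathbf x]\big\|_{L^2}\le C_j(1+d/m)^{j/2}.$$

*Proof.* Write $\alpha_l=g_{li}$ and $\gamma_{lk}=g_{lk}$ for $k\ne i$. Given $\mathbf x$, these are functions of $O$, whose conditional density is proportional to $\exp(-\frac12\sum_l\|g_l\|^2)$. Rotating columns $i$ and $k$ of $O$ has generator proportional to
$$\mathcal D_k=\sum_l(\lambda_k\gamma_{lk}\partial_{\alpha_l}-\alpha_l\partial_{\gamma_{lk}}).$$
By invariance of Haar measure, every polynomial $\psi$ satisfies
$$\mathbb E\Big[\mathcal D_k\psi+(1-\lambda_k)\sum_l\alpha_l\gamma_{lk}\,\psi\ \Big|\ \mathbf x\Big]=0.\tag{13}$$

Let $\mathcal H$ be the linear map that sends each monomial to the corresponding product of monic Hermite polynomials. It commutes with derivatives, and $z\,\mathcal Hf=\mathcal H(zf+\partial_zf)$ for each coordinate $z$. Moreover, $\|\mathcal Hf\|_{L^2}$ equals the $L^2$ norm of $f$ evaluated at standard complex Gaussians. Substitute $\psi=\mathcal Hf$ in (13) and divide by $1-\lambda_k$. The second derivatives cancel, and we get $\mathbb E[\mathcal H\mathcal L_kf\mid\mathbf x]=0$, where
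$$\mathcal L_k=\sum_l\big[\alpha_l\gamma_{lk}+(1+\rho_k)\gamma_{lk}\partial_{\alpha_l}-\rho_k\alpha_l\partial_{\gamma_{lk}}\big].$$

Put $Q^{(s)}_{ll'}=\sum_{k\neq i}\rho_k^s\gamma_{lk}\gamma_{l'k}$ and $Q=Q^{(1)}$. Define
$$P_j=\sum\nolimits^*\alpha_{l_1}Q_{l_1l_2}\cdots Q_{l_{j-1}l_j}\alpha_{l_j},\qquad f_k=\rho_k\sum\nolimits^*\gamma_{l_1k}Q_{l_1l_2}\cdots Q_{l_{j-1}l_j}\alpha_{l_j}.$$
Each summand of $P_j$ is quadratic in each of its rows, so $\mathcal HP_j=(m)_jW_j$.

Now expand $\sum_k\mathcal L_kf_k$. The first term of $\mathcal L_k$, with $l\notin\{l_1,\dots,l_j\}$, gives $P_{j+1}$. The third term, acting on the leading factor $\gamma_{l_1k}$, gives $-dP_j$. What remains is a bounded number of sums over distinct $l_1,\dots,l_j$. Each summand is a product of at most two $\alpha$'s and at most $j$ factors $Q^{(s)}_{ll'}$ with $s\le3$, where possibly $l=l'$. It involves only the rows $l_1,\dots,l_j$, and it is homogeneous of positive degree in each of them.

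Under the complex Gaussian law, summands with different sets of rows are orthogonal. Also $\mathbb E|Q^{(s)}_{ll'}|^2\le2\sum_k\rho_k^{2s}\le Cd$, including when $l=l'$. By Hölder's inequality and Gaussian hypercontractivity, the remainder has norm $O(m^{j/2}(m+d)^{j/2})$. Divide by $(m)_j$. ∎

*Reduction to Gaussian observations.* Normalize $\lambda_i^0=1$. Draw $t\sim\mathcal N(0,B^2)$ for a fixed $B$, set $\lambda_i=e^{t/\sqrt m}$, and keep the other eigenvalues fixed. Let $X=U\Lambda^{1/2}O^\top$, where $U$ is an independent uniformly random $n\times p$ frame. Since $\mathbb E\|u_i\|_4^4=3/(n+2)$, we have $X\in\mathcal X_m$ with probability tending to one.

Condition on $S$. Replacing it by $m$ orthonormal rows whose span contains its row space can only add information. Then $SU$ is distributed as an $m\times p$ block of a Haar matrix. Jiang and Ma (2019) prove that $\sqrt n$ times such a block is within total variation $o(1)$ of a standard Gaussian matrix when $mp/n\to0$. We may therefore assume that the observation is $\mathbf x$.

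*The score.* The derivative in $t$ of the log-likelihood of $\mathbf x$ is
$$s_t=\tfrac12\sqrt m\;\mathbb E_t[W_1\mid\mathbf x],\qquad\text{so}\quad\mathbb E_ts_t^2\le\tfrac12.$$
Fix $t$; we still have $d/m\to\xi$. If $\xi<\infty$, Lemma A.3 gives, for each fixed $j$,
$$\mathbb E_t[W_j\mid\mathbf x]=\xi^{j-1}\,\mathbb E_t[W_1\mid\mathbf x]+o_{L^2}(m^{-1/2}).\tag{14}$$

Suppose $\xi<1$. Compute $\hat\lambda_i$ from $\mathbf x$ with $L=\lceil C_0\log m\rceil$, and put $\hat t=\sqrt m(\hat\lambda_i-1)$. Sum (14) over $j$, controlling the tail by Lemma A.1. With $W=\sum_{j\le N}W_j$,
$$s_t=\tfrac12(1-\xi)\,\mathbb E_t[\sqrt mW\mid\mathbf x]+o_P(1).$$
By (10), $\sqrt mW=\hat t-t+o_P(1)$. The left side is bounded in $L^2$, and $\hat t$ is tight and a function of $\mathbf x$. Restricting to events $\{|\hat t|\le C\}$ therefore shows that $\mathbb E_t[\sqrt mW\mid\mathbf x]=\hat t-t+o_P(1)$.

Suppose $1\le\xi<\infty$. Divide (14) by $\xi^{j-1}$ and average over $j\le J$. The $W_j$ are uncorrelated, and $m\operatorname{Var}W_j\to2\xi^{j-1}$ by (5). Hence
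$$\limsup_m\mathbb E_ts_t^2\le\frac1{2J^2}\sum_{j\le J}\xi^{1-j}\le\frac1{2J}.$$
As $J$ is arbitrary, $s_t=o_P(1)$. If $\xi=\infty$, the same conclusion follows from Lemma A.3 with $j=1$, since $\|W_2\|_{L^2}=O(\sqrt d/m)$. Set $\hat t=0$ when $\xi\ge1$.

In all cases, with $\mathcal I=(1-\xi)_+/2$, we have shown that
$$e:=s_t-\mathcal I(\hat t-t)=o_P(1).$$

*The posterior.* By dominated convergence, $e\to0$ in probability under the joint law of $(t,\mathbf x)$. Under this law $\hat t$ is tight, and $e\,1\{|\hat t|\le C\}$ is bounded in $L^2$ for each $C$. Thus $\mathbb E[|e|\mid\mathbf x]=o_P(1)$.

The posterior log-density of $t$ has derivative
$$s_t-t/B^2=-A(t-\mathcal I\hat t/A)+e,\qquad A=\mathcal I+B^{-2}.$$
Stein's equation for the indicator of a Borel set has a Lipschitz solution bounded by $\sqrt{\pi/2}$ (Nourdin and Peccati, 2012, Section 3.3). Integration by parts then bounds the total variation distance between the posterior and $\mathcal N(\mathcal I\hat t/A,1/A)$ by $CA^{-1/2}\mathbb E[|e|\mid\mathbf x]=o_P(1)$.

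Outside an event of vanishing probability, the event in the theorem confines $t$ to an $\mathbf x$-measurable interval of length $2\ell+o(1)$. Its prior-averaged probability is therefore at most $\mathbb P(|g|\le\ell\sqrt A)+o(1)$. This bounds the infimum over $\mathcal X_m$. Let $B\to\infty$. ∎

### A.7 Proof of Theorem 4.2

We use the standard reduction to Gaussian regression (see, for example, Mai et al., 2023). Let $G\in\mathbb R^{n\times p}$, $\beta^*\in\mathbb R^p$ and $e\in\mathbb R^n$ have independent standard normal entries. Put $X=G/\sqrt{2n}$ and $y=(G\beta^*+e)/\sqrt{2n}$.

The directions of $x$ and $\varepsilon$ are uniform on the sphere, and $\|\Sigma-I/2\|\to0$ in probability. So $(X,y)\in\mathcal Y_m$ with probability tending to one. Also $\sigma=1+o_P(1)$ and $\beta_1=\beta_1^*+O_P(n^{-1/2})$.

As before, we may assume that $S$ has orthonormal rows. Then $\tilde G=SG$ and $Se$ are independent and standard Gaussian. The posterior of $\beta_1^*$ is normal with variance $[(\tilde G^\top\tilde G+I)^{-1}]_{11}$.

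If $\xi<1$, this variance is $(1+o_P(1))/(m-p)$. Indeed, $\lambda_{\min}(\tilde G^\top\tilde G)\to\infty$ in probability, and $1/[(\tilde G^\top\tilde G)^{-1}]_{11}\sim\chi^2_{m-p+1}$. Deleting columns other than the first can only decrease the variance. So for $\xi\ge1$ it is at least $(1+o_P(1))/(\eta m)$ for every fixed $\eta\in(0,1)$. A normal law gives the greatest mass, among intervals of a given length, to the one centered at its mean. This proves the bound. ∎
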